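\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{-1,1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\sign}{sign}

\title{Testing juntas and unateness\\ with polylogarithmically many adaptive queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that a Boolean function $f\colon\bits^n\to\bits$ of bounded surface area can be tested for being a $k$-junta with $\poly(\log k)$ adaptive queries, and for being unate with $\poly(\log n)$ adaptive queries. This covers polynomial threshold functions of any fixed degree and functions of any fixed number of halfspaces. For general functions the two problems have complexity $\tilde\Theta(k)$ and $\tilde\Theta(n^{2/3})$. Non-adaptive algorithms need polynomially many queries already for intersections of two halfspaces, so adaptivity gives an exponential saving for both properties. The testers remain correct when the bound on the surface area is false. Their dependence on the surface area is optimal up to a constant factor in the exponent for juntas, and up to a logarithmic factor in the exponent for unateness.
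\end{abstract}

\section{Introduction}

Juntas and unate functions are, alongside monotone functions, the most studied classes in the testing of Boolean functions. A function is a \emph{$k$-junta} if it depends on at most $k$ variables. It is \emph{unate} if each variable is either non-decreasing or non-increasing. Junta testing goes back to \cite{FKRSS04}. Blais \cite{Bla09} gave an adaptive tester with $O(k\log k+k/\eps)$ queries, and Sa\u{g}lam \cite{Sag18} proved that $\Omega(k\log k)$ are needed. Unateness testing goes back to \cite{GGLRS00}. Its adaptive complexity for constant $\eps$ is $\tilde\Theta(n^{2/3})$, by the algorithm of \cite{CW19} and the lower bound of \cite{CWX17}.

\paragraph{What adaptivity can do.}
In the worst case adaptivity saves only a polynomial factor for these properties. Non-adaptive testers use $\tilde\Theta(k^{3/2})$ queries for juntas \cite{Bla08,CSTWX17} and $\tilde O(n)$ for unateness \cite{BCPRS17}. On structured inputs the saving can be much larger. Chen, Servedio, Tan and Waingarten \cite{CSTW17} showed that monotonicity of a \emph{halfspace} can be tested with $\poly(\log n,1/\eps)$ adaptive queries, while non-adaptive algorithms need almost $\sqrt n$ \cite{CDST15}. Their algorithm depends on the fact that all restrictions of a halfspace inherit the same weights. This leaves open whether the exponential saving is special to halfspaces, and whether it is special to monotonicity.

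We show that it is special to neither. What we need from the input is that its boundary be small.

\begin{definition}
Let $V_\delta(f)=\E[\Var f_\rho]$, where the restriction $\rho$ leaves each variable free with probability $\delta$ and fixes the others uniformly. The \emph{surface area} of $f\colon\bits^n\to\bits$ is
\[
\Gamma(f)=\sup_{0<\delta\le1}V_\delta(f)/\sqrt\delta .
\]
\end{definition}

The quantity $V_\delta(f)$ is twice the noise sensitivity of $f$ at rate $\delta/2$. The surface area is $O(1)$ for halfspaces, $O(s)$ for any function of $s$ halfspaces, $O(\sqrt{\log s})$ for intersections of $s\ge2$ halfspaces, and $O(d)$ for polynomial threshold functions (PTFs) of degree $d$; see Section~\ref{sec:prior}. All of these classes contain functions with total influence $\Omega(\sqrt n)$.

\begin{theorem}[Main]\label{thm:main}
For each of the properties ``$k$-junta'' and ``unate'' there is an adaptive algorithm which is given $\Gamma\ge1$, $\eps\in(0,1/2)$ and black-box access to an arbitrary $f\colon\bits^n\to\bits$. It outputs ``yes,'' ``no'' or ``rough,'' and:
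\begin{itemize}
\item If $f$ has the property, it outputs ``no'' with probability at most $1/10$;
\item If $f$ is $\eps$-far from the property, it outputs ``yes'' with probability at most $1/10$;
\item If $\Gamma(f)\le\Gamma$, it outputs ``rough'' with probability at most $1/10$.
\end{itemize}
The numbers of queries are
\[
2^{O(\Gamma^2/\eps^2)}\cdot\log^{12}(k+1)\ \ \text{for $k$-juntas},\qquad
(\Gamma/\eps)^{O(\Gamma^2/\eps^2)}\cdot\poly(\log n)\ \ \text{for unateness}.
\]
The unateness algorithm never outputs ``no'' on a unate function.
\end{theorem}

The junta bound does not depend on $n$. We know of no earlier polylogarithmic bound for either property, even for degree-2 PTFs or intersections of two halfspaces. Since the first two guarantees hold for every $f$, the parameter $\Gamma$ need not be known.

\begin{corollary}\label{cor:nopromise}
Each property has a tester which is given no bound on $\Gamma(f)$ and is correct with probability at least $2/3$ on all inputs. On input $f$, with probability at least $9/10$ it stays within the query bound of Theorem~\ref{thm:main} for $\Gamma=\max\{1,\Gamma(f)\}$.
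\end{corollary}

Our second theorem shows that adaptivity is essential, and that both factors in the bounds are needed.

\begin{theorem}\label{thm:lower}
There is a constant $\eps_0>0$ such that the following hold for each of the two properties, even for testers with two-sided error.
\begin{enumerate}
\item[(a)] Let $n=4k$. If $f$ is promised to be an intersection of two halfspaces, then $\eps_0$-testing requires $\Omega(n^{1/6})$ non-adaptive queries and $\Omega(\log n)$ adaptive queries.
\item[(b)] For all $\Gamma\ge1$ and $\eps\le\eps_0$ there are $k,n=2^{\Theta(\Gamma^2/\eps^2)}$ for which $\eps$-testing under the promise $\Gamma(f)\le\Gamma$ requires $2^{\Omega(\Gamma^2/\eps^2)}$ adaptive queries.
\end{enumerate}
\end{theorem}

The powers of the logarithms in Theorem~\ref{thm:main} are not optimized. We do not know whether the exponential dependence on $1/\eps$ is needed for PTFs of fixed degree.

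\subsection{A high-level overview of the algorithms}

Let $S$ contain each variable independently with a small probability $q$. For an assignment $y$ to $S$, let $\Av_Sf(y)$ be the average of $f(x,y)$ over the remaining variables $x$. This function of $y$ typically varies by at most about $\sqrt q$.

After a mild random restriction of $f$, variations of that size reveal both properties. If $f$ is far from every $k$-junta and $q\approx1/k$, then $S$ has a visible effect more often than it would meet a fixed set of $k$ variables. If $f$ is far from unate, then for some $q$ the set $S$ is reasonably likely to contain a variable whose effect is positive under some restrictions and negative under others.

Observing such an effect with uniform samples $x$ takes about $1/\sqrt q$ queries, even for the majority function, because only points very near the boundary are sensitive to $S$. Our main tool (Theorem~\ref{thm:coreset}) removes this cost. With $\poly(\Gamma,1/\eta,\log(1/q))$ adaptive queries it finds a weight $w$ and a multiset $X$ of similarly small size such that, up to an additive constant,
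\[
w\sum_{x\in X}f(x,y)\ =\ \Av_Sf(y)\ \pm\ \eta\sqrt q
\]
on average over $y$. We call $(w,X)$ a \emph{coreset}. Once it is known, the testers sample from $X$ rather than from the cube.

\subsection{How the coreset is built and why it works}

The procedure keeps a population of subcubes, in all of which $S$ is free. In each stage, every subcube produces $R$ random children whose dimension is smaller by a factor $R^2$. A child survives if $m$ random points in it do not all have the same value. The bound $V_\delta(f)\le\Gamma\sqrt\delta$ keeps the population small, since the factor $R$ in the number of children cancels the factor $1/R$ in $\sqrt\delta$.

The difficulty is that pruning is biased. The effect of $S$ can differ in size and sign from one part of the boundary to another, and some parts are much harder to find than others. We control the bias through a chain rule. A subcube on which $f$ has mean $\mu$ survives with probability $c\,\psi'(\mu)$. Here $c\approx1-2/m$, and $\psi$ is an increasing function with $\psi(\pm1)=\pm1$. Multiplying the effect of $S$ on $\mu$ by $\psi'(\mu)$ gives, to first order, its effect on $\psi(\mu)$. So pruning and then reweighting by $1/c$ amounts to replacing each child's mean $\mu$ by $\psi(\mu)$.

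This replacement is small in $L^2$, because $f$ is nearly constant on most children. A perturbation that is small in $L^2$ has little effect on averages over a \emph{random} set $S$. The errors of the stages therefore add rather than multiply. Taking $m$ proportional to the number of stages keeps the total reweighting below $2$.

The error of a stage is governed by the size of the current population and by its noise sensitivity. The procedure checks both, and aborts if either is too large. This is why no promise is needed for correctness.

\subsection{Relation to earlier work}

Shrinking a subcube in stages while keeping it balanced is an idea of Ron and Servedio \cite{RS15} and of \cite{CSTW17}. Both follow a single restriction and analyze it through the weights of a halfspace. Binary search for a bichromatic edge is used for regular halfspaces in \cite{BB16}, for monotonicity testing in time proportional to the total influence in \cite{CS19}, and for unateness in \cite{CW19}. Branching and pruning a population is the classical method of multilevel splitting \cite{KH51}, also known as ``go with the winners'' \cite{AV94}. Our contribution to it is the chain-rule analysis, which shows that the survivors carry the right signed effects with no assumption about how the boundary is arranged.

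Testing whether a random block of variables is relevant comes from \cite{FKRSS04}. Our comparison of hitting probabilities in Lemma~\ref{lem:junta} resembles the reduction behind the $\tilde O(\sqrt{k/\eps})$-query quantum junta tester of \cite{ABRW16}. De, Mossel and Neeman \cite{DMN19} use surface area to test linear juntas in Gaussian space, with complexity polynomial in $k$. For unateness we use the directed Poincar\'e inequality of Fei and Ferreira Pinto \cite{FF25}. Theorem~\ref{thm:lower}(a) follows the moment-matching approach of \cite{BO10,CST14,CDST15}. The construction for unateness in part (b) is a small multiplexer in the style of \cite{BB16,CWX17}.

\subsection{Organization}

Section~\ref{sec:background} fixes notation and states the results we cite. Section~\ref{sec:structure} shows how distance from each property appears in the effect of a random set. Section~\ref{sec:coreset} constructs coresets. Section~\ref{sec:testers} describes the testers and proves Theorem~\ref{thm:main} and Corollary~\ref{cor:nopromise}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

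\section{Background}\label{sec:background}

Norms and probabilities on the cube are with respect to the uniform distribution, and $\log$ is in base $2$. A function is \emph{$\eps$-far} from a property if it differs from every function with the property on more than an $\eps$ fraction of inputs.

We write $h=\sum_U\hat h(U)\chi_U$ for the Fourier expansion, and $\hat h(i)$ for $\hat h(\{i\})$. The derivative is $\partial_ih(x)=\frac12(h(x^{i\to1})-h(x^{i\to-1}))$. The noise operator $\T_\lambda$ multiplies $\hat h(U)$ by $\lambda^{|U|}$. We put $h_+=\max\{h,0\}$ and $h_-=\max\{-h,0\}$. For Boolean $f$, an edge in direction $i$ is \emph{monotone} if $\partial_if=1$ on it and \emph{anti-monotone} if $\partial_if=-1$.

\subsection{Restrictions}

A \emph{$\delta$-random subset} of a set contains each element independently with probability $\delta$. A \emph{$\delta$-random restriction} leaves a $\delta$-random subset of the variables free and fixes the others uniformly. For Boolean $f$,
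\begin{equation}\label{eq:V}
V_\delta(f)=\sum_U\hat f(U)^2\bigl(1-(1-\delta)^{|U|}\bigr).
\end{equation}
So $V_\delta(f)$ is non-decreasing in $\delta$. It is at most $\min\{\Var f,\,\delta\,\mathbf I(f)\}$, where $\mathbf I(f)$ is the total influence. Hence
\begin{equation}\label{eq:inf}
\Gamma(f)\le\sqrt{\Var f\cdot\mathbf I(f)} .
\end{equation}
If $\rho$ is a $\delta'$-random restriction then $\E[V_\delta(f_\rho)]=V_{\delta\delta'}(f)$.

A \emph{$\delta$-pair} consists of two independent uniform points in the subcube of a $\delta$-random restriction. It is bichromatic (that is, $f$ takes different values on it) with probability $V_\delta(f)/2$.

\subsection{Averages and oscillation}

For a real function $h$ and a set $S$ of its variables, $\Av_Sh\colon\bits^S\to\R$ is obtained by averaging over the variables outside $S$. The \emph{oscillation} of $h$ is
\[
\osc(h)=\E_{y,y'}|h(y)-h(y')|,
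\]
where $y,y'$ are independent and uniform.

\begin{fact}\label{fact:osc}
The oscillation is a seminorm that vanishes on constants, and
\[
|\hat h(i)|\le\osc(h)\le\min\bigl\{2\|h\|_1,\ \sqrt{2\Var h}\bigr\}.
\]
If $S$ is a $\theta$-random subset of the variables of $h$, then $\E[\Var(\Av_Sh)]\le\theta\Var h$.
\end{fact}

\begin{proof}
For the lower bound on $\osc(h)$, write $\hat h(i)=\E[y_i(h(y)-h(y'))]$. The upper bounds follow from the triangle and Cauchy--Schwarz inequalities. Finally, $\E[\Var(\Av_Sh)]=\sum_{U\ne\emptyset}\theta^{|U|}\hat h(U)^2$.
\end{proof}

\subsection{Useful results from earlier work}\label{sec:prior}

\begin{theorem}[Hypercontractivity; see {\cite[Chapters 9 and 10]{OD14}}]\label{thm:hyper}
If $h$ has degree at most $D$ then $\E[h^4]\le9^D\E[h^2]^2$. For every $h$, if $r\ge2$ and $\lambda^2\le1/(r-1)$ then $\|\T_\lambda h\|_r\le\|h\|_2$.
\end{theorem}

\begin{theorem}[{\cite[Theorem 1.10]{FF25}}]\label{thm:poincare}
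For every $g\colon\bits^n\to\R$, the squared $L^2$ distance from $g$ to the set of real-valued monotone functions is at most $\sum_i\|(\partial_ig)_-\|_2^2$.
\end{theorem}

\paragraph{Classes of small surface area.}
Peres \cite{Per04} proved $\Gamma(f)=O(1)$ for halfspaces, and a union bound gives $O(s)$ for functions of $s$ halfspaces. Kane \cite{Kan14a} proved $O(\sqrt{\log s})$ for intersections. For degree-$d$ PTFs, the recent bound of $8d\sqrt n$ on average sensitivity \cite{OAI26} gives noise sensitivity at most $8d\sqrt\delta$ (see \cite[Eq.~(1.16)]{CSTVZ26}), so $\Gamma(f)=O(d)$. Also, $\Gamma(f)$ is at most the Boolean surface area $\E\sqrt{s_f(x)}$, where $s_f$ is the sensitivity \cite[Corollary 1.5]{CSTVZ26}. These bounds serve only to supply examples.

\section{New structural results about noise-stable functions}\label{sec:structure}

Throughout this section $D\ge2$ is an integer and $f\colon\bits^n\to\bits$ satisfies
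\begin{equation}\label{eq:stable}
V_{1/D}(f)\le\eps/4 .
\end{equation}
Given $S\subseteq[n]$, a \emph{random frame for $S$} is a restriction $\rho$ drawn as follows. Let $F$ be a $(1/D)$-random subset of $[n]\setminus S$. Leave $S\cup F$ free and fix the other variables uniformly.

\begin{fact}\label{fact:frame}
Let $S$ be $q$-random, where $0<q<1$, and put $\delta'=q+(1-q)/D$. A random frame $\rho$ for $S$ is a $\delta'$-random restriction. Given $\rho$, the set $S$ is a $q'$-random subset of its free variables, where $q'=q/\delta'$ satisfies $q\le q'\le qD$ and $q'<1$.
\end{fact}

\subsection{Far from juntas: random sets have a visible effect too often}

For $k\ge1$ define
\begin{equation}\label{eq:juntaparams}
q=\frac1{k+1},\quad p_0=1-(1-q)^k,\quad\beta=\frac\eps D,\quad
\pi_{\rm J}=\frac{\beta^4}{2^{37}D^29^D},\quad\tau_{\rm J}=\frac{\pi_{\rm J}\sqrt{\beta q}}{20}.
\end{equation}
Here $p_0\le1-1/e$ is the probability that a $q$-random set meets a fixed set of size $k$.

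\begin{lemma}\label{lem:junta}
Suppose that $f$ satisfies \eqref{eq:stable} and is $\eps$-far from every $k$-junta. With probability at least $p_0+\beta/30$, a $q$-random set $S$ satisfies
\[
\Pr_\rho\bigl[\osc(\Av_Sf_\rho)\ge\tau_{\rm J}\bigr]\ge\pi_{\rm J},
\]
where $\rho$ is a random frame for $S$.
\end{lemma}

\begin{proof}
Define
\[
I_S=\sum_{|U|\le D,\ U\cap S\ne\emptyset}\hat f(U)^2,\qquad b_i=\frac1D\sum_{|U|\le D,\ U\ni i}\hat f(U)^2 .
\]
Then $\sum_ib_i\le1$ and $I_S\ge\sum_{i\in S}b_i$. Rename the variables so that $b_1\ge b_2\ge\cdots$, and let $J=[k]$. Since $\sign(\Av_Jf)$ is a $k$-junta,
\[
\sum_{U\not\subseteq J}\hat f(U)^2=\E[1-(\Av_Jf)^2]\ge\E[1-|\Av_Jf|]>2\eps .
\]
By \eqref{eq:V} and \eqref{eq:stable}, the Fourier weight above degree $D$ is at most $\eps$. Hence $\sum_{i>k}b_i\ge\beta$.

We first show that
\begin{equation}\label{eq:IS}
\Pr[I_S\ge\beta q/40]\ge p_0+\beta/22 .
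\end{equation}
Let $Z=\sum_{i\in S,\,i>k}b_i$. Then $\E Z\ge\beta q$ and $\Var Z\le b_{k+1}\E Z$, where $b_{k+1}\le q$.

If $b_k<\beta q/40$, Chebyshev's inequality gives $\Pr[Z<\E Z/2]\le4b_{k+1}/\E Z\le1/10$. This implies \eqref{eq:IS}. Otherwise $I_S\ge\beta q/40$ whenever $S$ meets $J$. The set $S$ misses $J$ with probability at least $1/e$, independently of $Z$. The Paley--Zygmund inequality gives
\[
\Pr[Z\ge\E Z/2]\ge\frac1{4(1+q/\E Z)}\ge\frac\beta8 ,
\]
and \eqref{eq:IS} follows again.

Next let $\Delta=\Av_Sf_\rho(y)-\Av_Sf_\rho(y')$ for uniform $y,y'\in\bits^S$, and let $Y_S=\E[\Delta^2\mid S]$. Facts~\ref{fact:osc} and~\ref{fact:frame} give $\E[Y_S]\le2qD$. By Markov's inequality and \eqref{eq:IS}, with probability at least $p_0+\beta/22-\beta/100\ge p_0+\beta/30$ we have both
\[
I_S\ge\beta q/40\qquad\text{and}\qquad Y_S\le200qD/\beta .
\]
Fix such an $S$. Let $x$ denote the values that $\rho$ assigns to its fixed variables. For a given $F$,
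\[
\Delta=\sum_{U\cap F=\emptyset,\ U\cap S\ne\emptyset}\hat f(U)\,\chi_{U\setminus S}(x)\bigl(\chi_{U\cap S}(y)-\chi_{U\cap S}(y')\bigr).
\]
Let $G$ be the part of this sum with $|U|\le D$. For every $F$ it is a polynomial of degree at most $D$ in $(x,y,y')$, with second moment at most $2I_S$. Averaging over $F$ as well, and using Theorem~\ref{thm:hyper},
\[
\E[\Delta G]=\E[G^2]\ge2(1-1/D)^DI_S\ge I_S/2,\qquad \E[G^4]\le9^D(2I_S)^2 .
\]
Put $\tau_0=\sqrt{\beta q}/20$, which is at most $\frac12\E[G^2]^{1/2}$, and put $p=\Pr[|\Delta|>\tau_0]$. H\"older's inequality gives
\[
\E[G^2]=\E[\Delta G]\le\tau_0\E[G^2]^{1/2}+Y_S^{1/2}\,\E[G^4]^{1/4}\,p^{1/4}.
\]
Therefore $p\ge I_S^2/(2^{10}9^DY_S^2)\ge2\pi_{\rm J}$. So with probability at least $\pi_{\rm J}$ over $\rho$ we have $\Pr_{y,y'}[|\Delta|>\tau_0]\ge\pi_{\rm J}$. For such $\rho$ the oscillation is at least $\tau_0\pi_{\rm J}=\tau_{\rm J}$.
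\end{proof}

\subsection{Far from unate: a variable has a visible effect of each sign}

Define
\begin{equation}\label{eq:unateparams}
\kappa=\frac{\eps}{64D^2},\qquad\pi_{\rm U}=\Bigl(\frac{\eps}{64D}\Bigr)^{5D},\qquad H_n=\sum_{j=1}^n\frac1j .
\end{equation}

\begin{lemma}\label{lem:unate}
Suppose that $f$ satisfies \eqref{eq:stable} and is $\eps$-far from unate. There is a power of two $q\in(\kappa/(2n),\kappa]$ for which the following holds with $\tau=\sqrt{q/H_n}$. With probability at least $\kappa/8$, a $q$-random set $S$ contains a variable $i$ such that
\[
\Pr_\rho\bigl[\hat f_\rho(i)>\tau\bigr]\ge\pi_{\rm U}\qquad\text{and}\qquad\Pr_\rho\bigl[\hat f_\rho(i)<-\tau\bigr]\ge\pi_{\rm U},
\]
where $\rho$ is a random frame for $S$.
\end{lemma}

\begin{proof}
Write $\delta=1/D$ and $h_i=\T_{1-\delta}\partial_if$, and let
\[
a_i=\min\bigl\{\|(h_i)_+\|_2,\|(h_i)_-\|_2\bigr\},\qquad e_i^2=\sum_{U\ni i}(1-\delta)^{|U|-1}\hat f(U)^2 .
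\]
Since $s(1-\delta)^{s-1}\le D$ for every integer $s\ge1$, we have $\sum_ie_i^2\le D$.

Let $g=\T_{1-\delta}f$. By \eqref{eq:V}, $\|f-g\|_2^2\le V_\delta(f)\le\eps/4$. If a real function $u$ is unate then so is $\sign(u)$, and hence $\|f-u\|_2^2>\eps$. Thus $g$ has squared distance at least $\eps/4$ from every real unate function. Negate variables so that $(h_i)_-$ is the part of smaller norm for each $i$. As $\partial_ig=(1-\delta)h_i$, Theorem~\ref{thm:poincare} gives $\sum_ia_i^2\ge\eps/4$.

The variables with $a_i^2<\eps e_i^2/(8D)$ contribute at most $\eps/8$ to this sum. Sort the others by decreasing $a_i$. For some $b\in[n]$, the $b$-th of them has $a_i^2\ge\eps/(8bH_n)$, since otherwise they would contribute less than $\eps/8$. So there is a set $B$ of size $b$ such that
\begin{equation}\label{eq:B}
a_i^2\ge\frac{\eps e_i^2}{8D}\qquad\text{and}\qquad a_i^2\ge\frac\eps{8bH_n}\qquad\text{for all }i\in B.
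\end{equation}
Take the power of two $q$ with $\kappa/2<qb\le\kappa$. For $i\in B$ we then have $a_i^2\ge8D^2q/H_n$, so $a_i/4\ge\tau$.

For $i\in S$, let $u_i^S$ be the average of $\partial_if$ over the variables in $S\setminus\{i\}$, and let $h_i^S=\T_{1-\delta}u_i^S$. For $i\in B$,
\begin{align*}
\E\bigl[\|h_i^S-h_i\|_2^2\bigm|i\in S\bigr]
&=\sum_{U\ni i}\hat f(U)^2(1-\delta)^{2(|U|-1)}\bigl(1-(1-q)^{|U|-1}\bigr)\\
&\le qD\,e_i^2\le a_i^2/8 ,
\end{align*}
where the last step uses $q\le\kappa$ and \eqref{eq:B}. So, given $i\in S$, with probability at least $1/2$ we have $\|h_i^S-h_i\|_2\le a_i/2$. For each $i\in B$, consider the event that this inequality holds and $S\cap B=\{i\}$. These events are disjoint, and their total probability is at least $qb(1/2-qb)\ge\kappa/8$.

Fix $S$ and $i$ in one of these events. Generate $\rho$ from $F$ and a uniform $x\in\bits^{[n]\setminus S}$, by fixing the variables outside $S\cup F$ according to $x$. Let $d=\hat f_\rho(i)$. Then $\E_F[d]=h_i^S(x)$ and $\E[d^2]\le e_i^2$.

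Let $G=(h_i^S)_+(x)$. We have $\|G\|_2\ge a_i/2\ge2\tau$ and $\E[dG]=\|G\|_2^2$. Apply Theorem~\ref{thm:hyper} with $r=2+\delta$ and $\lambda=\sqrt{1-\delta}$ to get
\[
\|G\|_r\le\|\T_\lambda\T_\lambda u_i^S\|_r\le\|\T_\lambda u_i^S\|_2\le e_i .
\]
With $p=\Pr[d>\tau]$, H\"older's inequality gives
\[
\|G\|_2^2=\E[dG]\le\tau\|G\|_2+e_i^2\,p^{1/2-1/r}.
\]
Since $1/2-1/r\ge\delta/5$, it follows that $p^{\delta/5}\ge a_i^2/(8e_i^2)\ge\eps/(64D)$. This says $p\ge\pi_{\rm U}$. The same argument applied to $-d$ and $(h_i^S)_-$ handles the other sign.
\end{proof}

\section{An algorithmic tool: coresets}\label{sec:coreset}

\subsection{The procedure}

Given $0<q<1$, $\Gamma\ge1$ and $0<\eta<1$, set
\[
\ell=\lceil\log(2/q)\rceil,\quad\Lambda=\lceil20\ell\,\Gamma/\eta\rceil,\quad R=\Lambda^5,\quad m=4\ell,\quad c=\frac{m-1}{m+1},\quad\delta_j=R^{-2j}.
\]
Let $L$ be the largest $j\ge1$ with $\delta_j\ge qR^2$, or $0$ if there is none. Then $L\le\ell$ and $\delta_L<qR^4$.

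\begin{framed}
\noindent Procedure {\tt Build-Coreset}$(f,S,q,\Gamma,\eta)$

\smallskip
\noindent{\bf Input:} Black-box access to $f\colon\bits^n\to\bits$, a set $S\subseteq[n]$, and $q,\Gamma,\eta$.

\noindent{\bf Output:} Either ``abort,'' or a weight $w>0$ and a multiset $X$ of assignments to $[n]\setminus S$.
\begin{enumerate}
\item Give each $i\notin S$ an independent uniform label in $(q,1]$. For $0\le j\le L$, let $F_j$ consist of $S$ and the variables with label at most $\delta_j$. Let $P_0$ consist of $\Lambda^3$ copies of the empty restriction, and let $w_0=\Lambda^{-3}$.
\item For $j=0,\dots,L-1$:
\begin{enumerate}
\item If $|P_j|>R$, abort.
\item For each $\rho\in P_j$, query $f_\rho$ on $\Lambda$ independent $R^{-2}$-pairs, drawn with fresh randomness. If any pair is bichromatic, abort.
\item For each $\rho\in P_j$, create $R$ independent \emph{children} by fixing $F_j\setminus F_{j+1}$ uniformly. For each child $\sigma$, query $f_\sigma$ at $m$ uniform points. Put $\sigma$ in $P_{j+1}$ if the answers are not all equal. Set $w_{j+1}=w_j/(cR)$.
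\end{enumerate}
\item If $|P_L|>R$, abort. Otherwise extend each $\rho\in P_L$ by $R^5$ independent uniform assignments to $F_L\setminus S$. Return the resulting multiset $X$ and $w=w_L/R^5$.
\end{enumerate}
\end{framed}

For an output $(w,X)$, write $\Phi(y)=w\sum_{x\in X}f(x,y)$ for $y\in\bits^S$.

\begin{theorem}\label{thm:coreset}
{\tt Build-Coreset} makes $O(\Lambda^{12})$ queries. Its output satisfies $|X|\le\Lambda^{30}$ and $w|X|\le2\Lambda^{12}\sqrt q$. Suppose that $S$ is a $q$-random subset of the variables of $f$.
\begin{enumerate}
\item[(a)] For every $f$, we have $\E\bigl[\mathbf 1\{\text{no abort}\}\cdot\osc(\Phi-\Av_Sf)\bigr]\le\eta\sqrt q$.
\item[(b)] If $\Gamma(f)\le\Gamma$, the procedure aborts with probability at most $\eta$. The same holds if $f$ is drawn at random before $S$, possibly with a random set of variables, and $\E[V_\delta(f)]\le\Gamma\sqrt\delta$ for all $\delta$.
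\end{enumerate}
\end{theorem}

The query bound holds because each of the at most $\ell$ stages makes at most $R(2\Lambda+Rm)$ queries. Since $1-c\le1/(2\ell)$, we have $c^L\ge1/2$. Therefore
\begin{equation}\label{eq:w}
w_j\le2\sqrt{\delta_j}/\Lambda^3\qquad(0\le j\le L).
\end{equation}
This gives $w|X|=w_L|P_L|\le2R^3\sqrt q/\Lambda^3=2\Lambda^{12}\sqrt q$. Also $|X|\le R^6$.

When $S$ is $q$-random, we may equivalently give \emph{every} variable an independent uniform label in $[0,1]$. Then $S$ and $F_j$ are the sets of variables with labels at most $q$ and $\delta_j$. We use this description in the rest of the section.

\subsection{The survival probability}

A child on which $f$ has mean $\mu$ survives with probability
\[
\varphi(\mu)=1-\Bigl(\frac{1+\mu}2\Bigr)^m-\Bigl(\frac{1-\mu}2\Bigr)^m .
\]
Define $\psi(\mu)=c^{-1}\int_0^\mu\varphi(t)\,dt$.

\begin{lemma}\label{lem:psi}
For $\mu\in[-1,1]$,
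\[
\varphi(\mu)\le\tfrac m2(1-\mu^2),\qquad|\psi''(\mu)|\le m,\qquad(\psi(\mu)-\mu)^2\le1-\mu^2 .
\]
\end{lemma}

\begin{proof}
Each later answer differs from the first with probability $(1-\mu^2)/2$, which gives the first bound. The second follows from $|\varphi'|\le m/2$ and $c\ge1/2$.

The function $\varphi$ is even and $\int_{-1}^1\varphi=2c$. So $\psi$ is odd, $\psi(1)=1$ and $0\le\psi'\le2$. For $\mu\ge0$ this gives $0\le1-\psi(\mu)\le2(1-\mu)$. Hence $|\psi(\mu)-\mu|\le1-|\mu|$ for all $\mu$, and the third bound follows.
\end{proof}

We use the notation
\[
\nu_j=\sum_{\rho\in P_j}V_{R^{-2}}(f_\rho),\qquad\Phi_j=w_j\sum_{\rho\in P_j}\Av_Sf_\rho .
\]
In particular $\Phi_0=\Av_Sf$.

\subsection{The procedure rarely aborts}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}(b)]
Grow the whole tree of children, with no pruning and no aborts. It has $\Lambda^3R^j$ nodes at depth $j$, and each one is marginally a $\delta_j$-random restriction. For $j\ge1$, a node belongs to $P_j$ only if it passes its own survival test. By Lemma~\ref{lem:psi},
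\[
\E|P_j|\le\Lambda^3R^j\cdot\tfrac m2\E[V_{\delta_j}(f)]\le2\ell\,\Gamma\Lambda^3 .
\]
By Markov's inequality, the probability that some $|P_j|$ exceeds $R$ is at most $2\ell^2\Gamma/\Lambda^2\le\eta/2$.

Summing over all nodes at depth $j$ also gives
\[
\E[\nu_j]\le\Lambda^3R^j\E[V_{\delta_{j+1}}(f)]\le\Gamma/\Lambda^2 .
\]
Step 2(b) of stage $j$ aborts with probability at most $\Lambda\E[\nu_j]/2$. The sum over all stages is at most $\ell\,\Gamma/(2\Lambda)\le\eta/2$.
\end{proof}

\subsection{The coreset is accurate}

Let $\mathcal H_j$ be the history up to the creation of $P_j$. It consists of $F_0,\dots,F_j$ and the children, queries and answers of the earlier stages. None of these depends on the labels inside $F_j$. So, given $\mathcal H_j$, those labels are independent and uniform in $[0,\delta_j]$. Step 2(b) of stage $j$ is independent of these labels and of Step 2(c), given $\mathcal H_j$.

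\begin{lemma}\label{lem:stage}
Let $j<L$, and fix a history $\mathcal H_j$ with $|P_j|\le R$. Over the remaining labels and Step 2(c),
\[
\E\bigl[\osc(\Phi_{j+1}-\Phi_j)\bigr]\le\frac{\sqrt q}{\Lambda^3}\Bigl(7\sqrt{R\nu_j}+2m\nu_j\Bigr).
\]
\end{lemma}

\begin{proof}
For a child $\sigma$, let $\mu_\sigma=\E[f_\sigma]$ and $g_\sigma=\Av_Sf_\sigma$. Thus $g_\sigma$ is a function on $\bits^S$ with mean $\mu_\sigma$. Write $\E_{\sigma\mid\rho}$ for the average over a uniform child of $\rho$, with all labels fixed. Then $\Av_Sf_\rho=\E_{\sigma\mid\rho}[g_\sigma]$.

Given $F_{j+1}$ and $\sigma$, the set $S$ is a $(q/\delta_{j+1})$-random subset of $F_{j+1}$. In turn $F_{j+1}$ is an $R^{-2}$-random subset of $F_j$. So Fact~\ref{fact:osc} gives
\begin{equation}\label{eq:varg}
\E\Bigl[\sum_{\rho\in P_j}\E_{\sigma\mid\rho}[\Var g_\sigma]\Bigr]\le\frac q{\delta_{j+1}}\,\nu_j .
\end{equation}
Up to a constant function, $\Phi_{j+1}-\Phi_j$ equals $E_1+E_2+E_3$, where
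\begin{align*}
E_1&=w_{j+1}\sum_{\sigma\in P_{j+1}}(g_\sigma-\mu_\sigma)\ -\ w_j\sum_{\rho\in P_j}\E_{\sigma\mid\rho}\bigl[\psi'(\mu_\sigma)(g_\sigma-\mu_\sigma)\bigr],\\
E_2&=w_j\sum_{\rho\in P_j}\E_{\sigma\mid\rho}\bigl[\psi(\mu_\sigma)+\psi'(\mu_\sigma)(g_\sigma-\mu_\sigma)-\psi(g_\sigma)\bigr],\\
E_3&=w_j\sum_{\rho\in P_j}\E_{\sigma\mid\rho}\bigl[\psi(g_\sigma)-g_\sigma\bigr].
\end{align*}

\smallskip\noindent\emph{The sampling error $E_1$.}
Fix all labels. The children are independent, and $\sigma$ survives with probability $c\,\psi'(\mu_\sigma)$. Since $w_{j+1}cR=w_j$, the second term of $E_1$ is the mean of the first. The first is a sum of $R$ independent contributions for each $\rho$. Bounding each variance by a second moment, and then using \eqref{eq:w} and \eqref{eq:varg},
\[
\E\|E_1\|_2^2\le w_{j+1}^2R\cdot\frac q{\delta_{j+1}}\nu_j\le\frac{4qR\nu_j}{\Lambda^6}.
\]
Hence $\E[\osc(E_1)]\le3\sqrt{qR\nu_j}/\Lambda^3$.

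\smallskip\noindent\emph{The linearization error $E_2$.}
By Taylor's theorem and Lemma~\ref{lem:psi}, the bracket in $E_2$ is pointwise at most $\frac m2(g_\sigma-\mu_\sigma)^2$ in absolute value. We have $w_j\le2R\sqrt{\delta_{j+1}}/\Lambda^3$. Also $q/\delta_{j+1}\le R^{-2}$, because $j+1\le L$. So \eqref{eq:varg} gives
\[
\E[\osc(E_2)]\le2\E\|E_2\|_1\le m\,w_j\frac q{\delta_{j+1}}\nu_j\le\frac{2m\sqrt q\,\nu_j}{\Lambda^3}.
\]

\smallskip\noindent\emph{The pruning error $E_3$.}
Here we expose the labels in a different order. Let $B=F_{j+1}\setminus S$ and $C=F_j\setminus B$. Given $B$, the set $S$ is a $\theta$-random subset of $C$, where
\[
\theta=\frac q{\delta_j-\delta_{j+1}+q}\le\frac{2q}{\delta_j}.
\]
For $\rho\in P_j$, define a function on $\bits^C$ by
\[
H_\rho=\psi(\Av_Cf_\rho)-\Av_Cf_\rho .
\]
It is determined by $\rho$ and $B$, and does not depend on $S$. An assignment to $C$ consists of a child $\sigma$ and a point $y\in\bits^S$, and $\Av_Cf_\rho$ takes the value $g_\sigma(y)$ there. Therefore
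\[
\E_{\sigma\mid\rho}[\psi(g_\sigma)-g_\sigma]=\Av_SH_\rho .
\]
By Fact~\ref{fact:osc} and Lemma~\ref{lem:psi},
\[
\E\bigl[\Var(\Av_SH_\rho)\bigm|B\bigr]\le\theta\|H_\rho\|_2^2\le\theta\bigl(1-\|\Av_Cf_\rho\|_2^2\bigr).
\]
The last factor is the expected variance of $f_\rho$ when $B$ is left free and $C$ is fixed uniformly. The set $B$ is a random subset of $F_j$ with rate $(\delta_{j+1}-q)/\delta_j\le R^{-2}$. So the mean of that factor is at most $V_{R^{-2}}(f_\rho)$. Using Cauchy--Schwarz, $|P_j|\le R$ and \eqref{eq:w},
\[
\E[\osc(E_3)]\le w_j\sum_{\rho\in P_j}\sqrt{2\theta\,V_{R^{-2}}(f_\rho)}\le2w_j\sqrt{\frac{qR\nu_j}{\delta_j}}\le\frac{4\sqrt{qR\nu_j}}{\Lambda^3}.
\]
The lemma follows by adding the three bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coreset}(a)]
Given $\mathcal H_j$, Step 2(b) is passed with probability at most $e^{-\Lambda\nu_j/2}$. For all $\nu\ge0$ we have $\sqrt\nu\,e^{-\Lambda\nu/2}\le\Lambda^{-1/2}$ and $\nu\,e^{-\Lambda\nu/2}\le\Lambda^{-1}$. So Lemma~\ref{lem:stage} gives
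\[
\E\bigl[\mathbf 1\{\text{Step 2(c) of stage $j$ is reached}\}\cdot\osc(\Phi_{j+1}-\Phi_j)\bigr]
\le\frac{\sqrt q}{\Lambda^3}\Bigl(7\Lambda^2+\frac{2m}\Lambda\Bigr)\le\frac{8\sqrt q}\Lambda .
\]
Now suppose that Step 3 does not abort. Given $P_L$ and $S$, the function $\Phi$ has mean $\Phi_L$. It is a sum of at most $R^6$ independent terms, each of absolute value $w$. Hence
\[
\E\|\Phi-\Phi_L\|_2^2\le w^2R^6=w_L^2/R^4\le4q/\Lambda^6,
\]
and $\E[\osc(\Phi-\Phi_L)]\le3\sqrt q/\Lambda^3$. By the triangle inequality, the expectation in part (a) is at most $(8\ell+3)\sqrt q/\Lambda\le\eta\sqrt q$.
\end{proof}

\section{Detailed description of the testers}\label{sec:testers}

The testers take an additional integer parameter $D\ge2$. Call $f$ \emph{smooth} if
\[
\Gamma(f)\le\Gamma\qquad\text{and}\qquad V_{1/D}(f)\le\eps/16 .
\]
Their query complexity will be exponential in $D$ but only polynomial in $\Gamma$.

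\subsection{Subroutines common to both testers}

{\tt Check-Stability} queries $\lceil C/\eps\rceil$ independent $(1/D)$-pairs, for a large constant $C$. It fails if more than an $\eps/16$ fraction of them are bichromatic. By a Chernoff bound, it passes with probability at least $0.99$ if $V_{1/D}(f)\le\eps/16$. It fails with probability at least $0.99$ if \eqref{eq:stable} is false.

In the next subroutine, $Q$ is the total number of calls that the tester will make, and $0<\tau\le\sqrt{qD}$.

\begin{framed}
\noindent Subroutine {\tt Trial}$(S,q,\tau,Q)$
\begin{enumerate}
\item Draw a random frame $\rho$ for $S$. Let $q'$ be as in Fact~\ref{fact:frame}, and let $\eta=\tau/(200\,Q\sqrt{qD})$.
\item Call {\tt Build-Coreset}$(f_\rho,S,q',\Gamma,\eta)$, and abort if it aborts.
\item Return the multiset $X$, with each element extended by $\rho$ to an assignment to $[n]\setminus S$. Also return $\xi=\tau/(8\Lambda^{12}\sqrt{qD})$, where $\Lambda$ is the parameter used in Step 2.
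\end{enumerate}
\end{framed}

A trial that does not abort is \emph{accurate} if $\osc(\Phi-\Av_Sf_\rho)\le\tau/2$. Below, $x$ is uniform in $X$ and $y,y'$ are uniform in $\bits^S$. If $X$ is empty, the testers skip their sampling steps. For $i\in S$ put $c_i=\E_{x,y}[y_if(x,y)]$.

\begin{lemma}\label{lem:trial}
Consider $Q$ trials, in each of which $S$ is marginally $q$-random for that trial's value of $q$.
\begin{enumerate}
\item[(a)] For every $f$, with probability at least $0.99$ each trial either aborts or is accurate.
\item[(b)] If $\Gamma(f)\le\Gamma$, then with probability at least $0.99$ no trial aborts.
\item[(c)] In an accurate trial, $\osc(\Av_Sf_\rho)\ge\tau$ implies $\Pr[f(x,y)\ne f(x,y')]\ge\xi$.
\item[(d)] In an accurate trial, for $i\in S$, $\hat f_\rho(i)>\tau$ implies $c_i>\xi$, and $\hat f_\rho(i)<-\tau$ implies $c_i<-\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Fact~\ref{fact:frame}, Theorem~\ref{thm:coreset} applies to $f_\rho$ with rate $q'\le qD$. By Markov's inequality, a trial neither aborts nor is accurate with probability at most $2\eta\sqrt{qD}/\tau=1/(100Q)$. This proves (a).

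For (b), note that $\E[V_\delta(f_\rho)]=V_{\delta\delta'}(f)\le\Gamma\sqrt\delta$, and that $\eta\le1/(200Q)$.

For the last two parts we use $w|X|\le2\Lambda^{12}\sqrt{qD}=\tau/(4\xi)$. Part (c) follows from
\[
\tau/2\le\osc(\Phi)\le2w|X|\Pr[f(x,y)\ne f(x,y')].
\]
For (d), Fact~\ref{fact:osc} shows that $\hat\Phi(i)=w|X|c_i$ is within $\tau/2$ of $\hat f_\rho(i)$.
\end{proof}

Both testers output ``rough'' if {\tt Check-Stability} fails or any trial aborts. On a smooth function this happens with probability at most $0.02$. For the analysis, we let all remaining trials run even after a failure or an abort.

\subsection{The junta tester}

We use the parameters in \eqref{eq:juntaparams}. Let $r=\lceil2^{15}/\beta^2\rceil$, $t=\lceil\pi_{\rm J}^{-1}\ln(200/\beta)\rceil$ and $Q=rt$.

\begin{framed}
\noindent Algorithm {\tt Test-Junta}$(f,k,\eps,\Gamma,D)$
\begin{enumerate}
\item Run {\tt Check-Stability}.
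\item Perform $r$ independent rounds. In each round, draw a $q$-random set $S$ and repeat $t$ times:
\begin{enumerate}
\item Call {\tt Trial}$(S,q,\tau_{\rm J},Q)$.
\item Draw $\lceil\xi^{-1}\ln(100Q)\rceil$ triples $(x,y,y')$. \emph{Mark} the round if $f(x,y)\ne f(x,y')$ for one of them.
\end{enumerate}
\item Output ``rough'' if Step 1 failed or a trial aborted. Otherwise output ``no'' if more than a $p_0+\beta/80$ fraction of the rounds are marked, and ``yes'' if not.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:testjunta}
{\tt Test-Junta} satisfies the first two guarantees of Theorem~\ref{thm:main}. It makes at most $2^{O(D)}\poly(\Gamma/\eps)\log^{12}(k+1)$ queries.
\end{lemma}

\begin{proof}
Suppose that $f$ is a $k$-junta. A round can be marked only if $S$ contains a relevant variable, which has probability at most $p_0$. By Hoeffding's inequality, the output is ``no'' with probability at most $\exp(-2r(\beta/80)^2)\le0.01$.

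Suppose that $f$ is $\eps$-far from every $k$-junta. If \eqref{eq:stable} is false, Step 1 fails with probability at least $0.99$. So assume \eqref{eq:stable}. Call a round \emph{promising} if one of its frames has $\osc(\Av_Sf_\rho)\ge\tau_{\rm J}$. By Lemma~\ref{lem:junta}, each round is promising with probability at least
\[
p_0+\beta/30-(1-\pi_{\rm J})^t\ge p_0+\beta/40 ,
\]
independently of the other rounds. Each of the following fails with probability at most $0.01$:
\begin{itemize}
\item More than a $p_0+\beta/80$ fraction of the rounds are promising (Hoeffding's inequality).
\item Every trial aborts or is accurate (Lemma~\ref{lem:trial}(a)).
\item Every accurate trial with $\osc(\Av_Sf_\rho)\ge\tau_{\rm J}$ marks its round (Lemma~\ref{lem:trial}(c) and a union bound).
\end{itemize}
When all three hold, the output is ``rough'' or ``no.''

For the query count, $Q$, $\sqrt{qD}/\tau_{\rm J}$ and $1/\eta$ are all at most $2^{O(D)}\poly(1/\eps)$. So $\Lambda\le2^{O(D)}\poly(\Gamma/\eps)\log(k+1)$. Each trial, together with its sampling step, costs at most $2^{O(D)}\poly(1/\eps)\Lambda^{12}$ queries.
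\end{proof}

\subsection{The unateness tester}

We use the parameters in \eqref{eq:unateparams}. Let $Q=O(\log(2n)/(\kappa\pi_{\rm U}))$ be the total number of trials in the following algorithm.

\begin{framed}
\noindent Algorithm {\tt Test-Unate}$(f,\eps,\Gamma,D)$
\begin{enumerate}
\item Run {\tt Check-Stability}.
\item For each power of two $q\in(\kappa/(2n),\kappa]$, perform $\lceil40/\kappa\rceil$ independent rounds. In each round, draw a $q$-random set $S$ and repeat $\lceil6/\pi_{\rm U}\rceil$ times:
\begin{enumerate}
\item Call {\tt Trial}$(S,q,\sqrt{q/H_n},Q)$.
\item Using $O(\xi^{-2}\log(100nQ))$ common samples $(x,y)$, estimate all $c_i$, $i\in S$, to within $\xi/4$, with failure probability at most $1/(100Q)$. Call $i$ a \emph{candidate} if its estimate has absolute value at least $3\xi/4$.
\item If there are at most $4/\xi^2$ candidates, then for each candidate $i$ draw $\lceil6/\xi\rceil$ points $(x,y)$ and query the edges through them in direction $i$.
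\end{enumerate}
\item Output ``rough'' if Step 1 failed or a trial aborted. Otherwise output ``no'' if a monotone edge and an anti-monotone edge were found in the same direction, and ``yes'' if not.
\end{enumerate}
\end{framed}

\begin{lemma}\label{lem:testunate}
{\tt Test-Unate} never outputs ``no'' on a unate function. On a function that is $\eps$-far from unate, it outputs ``yes'' with probability at most $1/10$. It makes at most $(D/\eps)^{O(D)}\poly(\Gamma,\log n)$ queries.
\end{lemma}

\begin{proof}
The first statement holds because ``no'' comes with a witness. Let $f$ be $\eps$-far from unate. As before, we may assume \eqref{eq:stable}.

Take the value of $q$ given by Lemma~\ref{lem:unate}. Except with probability $e^{-5}$, some round draws a set $S$ containing a variable $i$ as in that lemma. Except with probability $2e^{-6}$, the first such round has a frame with $\hat f_\rho(i)>\tau$ and a frame with $\hat f_\rho(i)<-\tau$. Except with probability $0.02$, every trial aborts or is accurate, and all estimates in Step 2(b) are within $\xi/4$.

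Assume that these events hold and that no trial aborts. By Lemma~\ref{lem:trial}(d), $c_i>\xi$ in one of the two trials and $c_i<-\xi$ in the other. So $i$ is a candidate in both. Every candidate $i'$ has $|c_{i'}|\ge\xi/2$. Parseval's identity for $y\mapsto\E_x[f(x,y)]$ gives $\sum_{i'}c_{i'}^2\le1$. Hence there are at most $4/\xi^2$ candidates, and Step 2(c) is carried out.

Since $c_i=\E_{x,y}[\partial_if(x,y)]$, a sampled edge is monotone with probability at least $\xi$ in the first trial. It is anti-monotone with probability at least $\xi$ in the second. Both kinds are found except with probability $2e^{-6}$. The failure probabilities sum to less than $1/10$.

Finally, $Q$, $1/\eta$, $\Lambda$ and $1/\xi$ are all at most $(D/\eps)^{O(D)}\poly(\Gamma,\log n)$. The number of queries is polynomial in these quantities and $\log n$.
\end{proof}

\subsection{Final analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
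Set $D=\lceil(16\Gamma/\eps)^2\rceil$. Every $f$ with $\Gamma(f)\le\Gamma$ is then smooth, so ``rough'' has probability at most $0.02$ on it. Lemmas~\ref{lem:testjunta} and~\ref{lem:testunate} give the other guarantees and the query bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nopromise}]
For $s=0,1,2,\dots$, run the algorithm of Theorem~\ref{thm:main} with $\Gamma=2^s$ a total of $C(s+1)$ times, for a large constant $C$. If fewer than half of the runs say ``rough,'' stop and return the more frequent of ``yes'' and ``no.''

A wrong answer at step $s$ requires more than a quarter of the runs to be wrong. By a Chernoff bound this has probability at most $2^{-s}/10$, and these bounds sum to $1/5$. At the first $s$ with $2^s\ge\Gamma(f)$, the tester stops with probability at least $9/10$, if it has not stopped already.
\end{proof}

Keeping $D$ and $\Gamma$ separate gives slightly more than Theorem~\ref{thm:main}. If $D$ and $\eps$ are constants, both testers are polylogarithmic even when $\Gamma=\poly(\log n)$. In particular, Kane's noise sensitivity bound $\sqrt\delta\,(\log(1/\delta))^{O_d(1)}$ for degree-$d$ PTFs \cite{Kan14b} already yields $\poly(\log n)$-query testers for fixed $d$ and $\eps$, without using \cite{OAI26}.

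\section{Lower bounds}\label{sec:lower}

In both proofs we give a yes-distribution and a no-distribution that deterministic algorithms with few queries cannot distinguish, and apply Yao's principle.

\subsection{Adaptivity is necessary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Let $n=4k$ be large. Set $f(x)=1$ if and only if $u\cdot x\ge\theta$ and $v\cdot x\ge\theta'$. Here $\theta,\theta'$ are independent standard Gaussians, and the pairs $(u_i,v_i)$ are independent.
\begin{itemize}
\item In the yes-distribution, $\sqrt n\,(u_i,v_i)$ equals each of $(\pm4,0)$ and $(0,\pm4)$ with probability $1/32$, and equals $(0,0)$ otherwise.
\item In the no-distribution, $\sqrt n\,(u_i,v_i)$ is uniform in $\bits^2$.
\end{itemize}
The two laws of $(u_i,v_i)$ have the same moments up to order three. A yes-function is always unate, since no variable appears in both halfspaces. It is a $k$-junta with probability $1-o(1)$.

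\smallskip\noindent\emph{No-functions are far.}
With probability at least $0.9$, we have $|\theta|,|\theta'|\le3$ and both $P=\{i:u_i=v_i\}$ and $N=[n]\setminus P$ have size at least $n/3$. Negate variables so that all $u_i>0$. Write $s_A=n^{-1/2}\sum_{i\in A}x_i$. Then $f=1$ exactly when
\[
\theta-s_P\le s_N\le s_P-\theta' .
\]
The $\Omega(1)$ estimates below follow from the Chebyshev and Berry--Esseen inequalities.

Let $|J|\le k$, so that $|P\setminus J|\ge n/12$. With probability $\Omega(1)$ we have $|s_{P\cap J}|\le1$ and $|s_N|\le1$. Given such values, $f$ compares $s_{P\setminus J}$ with a threshold in $[-5,5]$, and so takes each value with probability $\Omega(1)$. Hence $f$ is $\Omega(1)$-far from every junta on $J$.

Let $g$ be unate. Some $N'\subseteq N$ of size at least $n/6$ consists of variables with the same orientation in $g$. Say they are non-decreasing; the other case is symmetric. With probability $\Omega(1)$ we have $s_P\in[6,7]$ and $|s_{N\setminus N'}|\le1$. Given such values, $f=1$ when $|s_{N'}|\le2$ and $f=-1$ when $s_{N'}>11$. Both regions have probability $\Omega(1)$. The mean of $g$ on the second region is at least its mean on the first, so $g$ errs on at least half of one of them. Hence $f$ is $\Omega(1)$-far from unate.

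\smallskip\noindent\emph{Indistinguishability.}
Fix queries $x^1,\dots,x^Q$. Let $z\in\R^{2Q}$ list the numbers $u\cdot x^t-\theta$ and $v\cdot x^t-\theta'$. The algorithm's decision is a function $a(z)\in\{0,1\}$ of the signs of $z$. Let $a_\sigma(z)=\E[a(z+\sigma\gamma)]$, where $\gamma$ is a standard Gaussian vector.

Each coordinate of $z$ has density at most $1/\sqrt{2\pi}$. So adding $\sigma\gamma$ changes a given sign with probability at most $\sigma$, and $|\E a(z)-\E a_\sigma(z)|\le2Q\sigma$ under either distribution. Differentiating the Gaussian density shows that every fourth derivative of $a_\sigma$ along a unit vector is $O(\sigma^{-4})$.

Variable $i$ contributes to $z$ a vector that is linear in $(u_i,v_i)$ and has length at most $4\sqrt{Q/n}$. Switch the pairs $(u_i,v_i)$ from one law to the other, one at a time. By Taylor's theorem and the matching moments, each switch changes $\E a_\sigma(z)$ by $O(Q^2/(n^2\sigma^4))$. With $\sigma=1/(400Q)$, the two acceptance probabilities differ by at most $0.01+O(Q^6/n)$. A tester needs a difference of at least $1/4$, so $Q=\Omega(n^{1/6})$.

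An adaptive algorithm with $Q$ queries can be simulated with $2^Q$ non-adaptive queries. This gives the bound $\Omega(\log n)$.
\end{proof}

\subsection{The dependence on surface area is necessary}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Let $\eps\le1/64$ and let $K\ge1/\eps$ be a large integer. Both constructions have \emph{control} variables and \emph{data} variables. A fixed rule maps each setting of the control variables either to a constant, which is then the value of $f$, or to a \emph{cell}. On a cell, $f$ equals a random literal of the data variables.

\smallskip\noindent\emph{Juntas.}
Choose $r$ with $p=2^{-r}\in(4\eps,8\eps]$, and let $h=\lceil3\log K\rceil$. There are $r+h$ control variables and $8K$ data variables. If the first $r$ control variables are not all $1$, then $f=-1$. Otherwise the other $h$ select one of $2^h$ cells. Let $k=K+r+h\le2K$.

In the yes-distribution, draw a uniform set of $K$ data variables, and give each cell an independent uniform variable from this set. Then $f$ is a $k$-junta.

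In the no-distribution, give each cell an independent uniform variable from all $8K$. With probability $1-o(1)$, no variable gets more than a $1/(4K)$ fraction of the cells. Then a $k$-junta ignores the variables of at least half of the cells, and it errs on half of each such cell. Its distance from $f$ is at least $p/4>\eps$.

\smallskip\noindent\emph{Unateness.}
Choose $h$ with $p=K^32^{-h}\in(16\eps,32\eps]$. The control variables form $K^3$ disjoint monotone terms of width $h$, and there are $K$ data variables. Set $f=-1$ if no term is satisfied, and $f=1$ if at least two are. The inputs that satisfy exactly one given term form a cell, of measure at least $2^{-h}(1-p)$. Every such $f$ is non-decreasing in the control variables.

In the yes-distribution, draw a uniform sign for each data variable. Give each cell an independent uniform variable with its sign. Then $f$ is unate.

In the no-distribution, give each cell an independent uniform literal. With probability $1-o(1)$, each of the $2K$ literals gets at least $K^2/4$ cells. A unate function errs on at least half of every cell whose literal has the wrong orientation. Its distance from $f$ is therefore at least $p(1-p)/8>\eps$.

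\smallskip\noindent\emph{Surface area.}
In both constructions $\Pr[f=1]\le p$, and each input with $f=1$ has a certificate of size $O(\log K)$. So $\Var f\le4p$ and $\mathbf I(f)=O(p\log K)$. By \eqref{eq:inf}, $\Gamma(f)=O(\eps\sqrt{\log K})$.

\smallskip\noindent\emph{Indistinguishability.}
Strengthen the oracle so that a query in a cell reveals the literal of that cell. The literals are exchangeable. So the view of a $Q$-query algorithm is determined by the first $Q$ literals of a sequence whose law does not depend on the algorithm. In all four distributions, two of these literals share a variable with probability at most $Q^2/K$. Conditioned on no shared variable, the yes- and no-sequences have the same law. Hence $Q=\Omega(\sqrt K)$.

To finish, take $K=\lceil2^{c'\Gamma^2/\eps^2}\rceil$ for a small constant $c'>0$, so that $\Gamma(f)\le\Gamma$. If $\eps_0$ is small enough, then $K$ is large and $K\ge1/\eps$. Both $k$ and $n$ are $K^{\Theta(1)}$.
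\end{proof}

\end{document}
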